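\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\conv}{\operatorname{conv}}

\title[How Many Features Does a Budget Select?]{How Many Features Does a Budget Select? A Riffle Shuffle Law for Multivariate SVMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mao and Tsang select features for multivariate performance measures with a convex regularizer that contains a budget $B$. The solution can use more than $B$ features, and the known bounds allow any excess up to about the rank of the data. We determine the excess in high dimension. Let $r$ be the rank of the active margin constraints. For a fixed sample size and many light-tailed elliptical features, under a nondegeneracy condition, the number of selected features converges in law to $B+r-R$. Here $R$ is the number of rising sequences in a deck of $r-1$ cards after a riffle shuffle with $B$ packets. The same law holds for deterministic features that fill a smooth strictly convex body, once the margins are slightly perturbed. For Gaussian features and a growing sample size $n$, the number is $r/(1-e^{-r/B})+o(n)$ for every loss, provided that the dimension is much larger than $B$. For isotropic features and a hard margin, we compute $r$ for the error rate, the break-even point and the $F_1$-score.
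\end{abstract}

\maketitle

\section{Introduction}

Classifiers for text and images are often judged by the $F_1$-score or by the precision/recall break-even point (PRBEP). The multivariate SVM \cite{Joachims} is trained on such measures directly. Since prediction time grows with the number of features in use, Mao and Tsang \cite{MaoTsang} combined this SVM with a convex regularizer in which a budget $B$ is shared among the features. They read $B$ as a bound on the $l_0$-norm of the weight vector. However, the budget can be split into fractions, and their experiments report more than $B$ selected features. We ask how many features the optimal solution really selects.

Later work approaches this question from two sides. The first is deterministic. The regularizer is half the square of what is now called the $k$-support norm \cite{Argyriou,McDonald}, and the proper faces of its unit ball are hypersimplices \cite{Chancelier}. By the Shapley--Folkman theorem, the optimal value can be matched with at most $B+\operatorname{rank}(X)+2$ features, where $X$ is the data matrix \cite{Askari}. There are also algorithms that round the solution to $B$ features \cite{YiLi}. The second side is statistical. If a sparse model is planted and there are enough examples, the convex problem returns exactly the planted features \cite{Pilanci}. To our knowledge, the size of the excess has not been determined in the remaining case, where the budget is exceeded.

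The answer comes from card shuffling. Our contributions are the following.

\begin{itemize}
\item For a fixed number of examples, we find the limit law of the number of selected features (Theorem~\ref{thm:fixed} and Corollary~\ref{cor:elliptical}). It depends on the data and on the measure only through the rank $r$ of the active constraints. Its mean is
\[
r\sum_{j=1}^{B}(j/B)^{r-1}.
\]

\item For Gaussian features and a growing number $n$ of examples, we prove that the number is
\[
\frac{r}{1-e^{-r/B}}+o(n)
\]
(Theorem~\ref{thm:growing}). The loss and the covariance between examples are arbitrary. When $B$ is large compared with $r$, the excess is about $r/2$, half of the worst-case bound.

\item We compute $r$ for the usual measures. For example, with standard Gaussian data, a hard margin, balanced classes and $n=B$, the error rate selects about $1.58B$ features and the $F_1$-score about $1.27B$ (Corollary~\ref{cor:measures}).
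\end{itemize}

Section~\ref{sec:svm} reviews the optimization problem and Section~\ref{sec:shuffle} the shuffle distribution. Sections~\ref{sec:fixed} and~\ref{sec:growing} contain the two theorems, and Section~\ref{sec:measures} applies them to specific measures. Section~\ref{sec:relations} compares the results and techniques with earlier work. Two Gaussian computations are placed in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\omega_r$ for the volume of that ball in $\R^r$, and $\ri$ for relative interior. A symmetric convex body $K$ has gauge $\|\cdot\|_K$ and support function $h_K$. The budget $B$ is a positive integer.

\section{Budgeted SVM for Multivariate Performance Measures}\label{sec:svm}

Let $(x_i,y_i)\in\R^m\times\{\pm1\}$, $i=1,\dots,n$, be the training sample. Feature $j$ is represented by the column $z_j=(y_ix_{ij})_{i\le n}$ of a matrix $Z\in\R^{n\times m}$, so that $Zw$ is the vector of margins. The regularizer of \cite{MaoTsang}, with the exponent $p=2$ used there, is
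\[
\Omega(w)=\tfrac12\|w\|_{(B)}^2=\min_{d\in\mathcal D}\frac12\sum_j\frac{w_j^2}{d_j},
\qquad
\mathcal D=\Big\{d\in[0,1]^m:\sum_jd_j=B\Big\}.
\]
Its conjugate is $\Omega^*(g)=\frac12\max_{d\in\mathcal D}\sum_jd_jg_j^2$, half the sum of the $B$ largest $g_j^2$. For a loss $\Delta$ and a slack $0\le\xi<\max\Delta$, define the \emph{margin polyhedron}
\[
\cP=\Big\{s\in\R^n:\ \frac2n\sum_{i:\,y_i'\ne y_i}s_i\ge\Delta(\overline y,\overline y')-\xi
\ \text{ for all admissible }\overline y'\ne\overline y\Big\}.
\]
It is nonempty and does not contain $0$. We study
\begin{equation}\label{eq:svm}
\min_w\ \Omega(w)\quad\text{s.t.}\quad Zw\in\cP .
\end{equation}
In \cite{MaoTsang} the slack is a variable with cost $C\xi$. We parametrize the same path of solutions by a prescribed $\xi$, and we return to fixed $C$ in Remark~1. The hard margin is $\xi=0$.

For a face $F$ of $\cP$, let $\cN_F$ be the cone generated by the inner normals of the constraints that are active on $F$. Let $E_F$ be its span and $\Pi_F$ the orthogonal projection onto $E_F$. Then $\Pi_F$ maps $F$ to a single point $b_F$. If $w$ solves \eqref{eq:svm} and $Zw\in\ri F$, we call $r(w)=\dim E_F$ the \emph{active rank}.

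The KKT conditions give $\alpha\in\cN_F$ with $Z^T\alpha\in\partial\Omega(w)$. Hence $w$ also solves the interpolation problem
\begin{equation}\label{eq:interp}
\min_w\ \Omega(w)\quad\text{s.t.}\quad Uw=b
\end{equation}
with $U=\Pi_FZ$ and $b=b_F\ne0$. A feasible $w$ solves \eqref{eq:interp} if and only if, for some multiplier $\alpha$ and $g=U^T\alpha$,
\begin{equation}\label{eq:kkt}
w_j=d_jg_j\ \text{ for all }j,\qquad d\in\arg\max_{d'\in\mathcal D}\sum_jd'_jg_j^2 .
\end{equation}
In that case $\|w\|_{(B)}^2=\sum_jd_jg_j^2$. Geometrically, put $K_U=\{Uw:\|w\|_{(B)}\le1\}$. Then $\|w\|_{(B)}=\|b\|_{K_U}$, and $\alpha$ is an outer normal of $K_U$ at $b/\|b\|_{K_U}$.

Call $U=[u_1,\dots,u_m]\in\R^{r\times m}$ \emph{generic} if any $r$ columns are linearly independent and no affine hyperplane contains $r+1$ points $\pm u_j$ with distinct indices.

\begin{lemma}\label{lem:type}
Let $U$ be generic, $m\ge B+r$ and $b\neq0$. Then the vectors $w$ and $d$ in \eqref{eq:kkt} are unique and have the same support. At most $r$ entries of $d$ lie in $(0,1)$.
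\end{lemma}

\begin{proof}
Fix a multiplier $\alpha$. It is nonzero, and it serves for every solution. At most $r-1$ entries of $g$ vanish, so the $B$th largest value $\tau$ of $|g_j|$ is positive. We have $d_j=1$ if $|g_j|>\tau$ and $d_j=0$ if $|g_j|<\tau$, so the supports agree. At most $r$ columns have $|g_j|=\tau$. They are independent, so $Uw=b$ determines their coefficients. Finally, $d$ minimizes $\sum_jw_j^2/d_j$, which is strictly convex in the coordinates of the support.
\end{proof}

The fractional entries of $d$ have an integer sum. We say that $b$ has \emph{type} $(k,\ell)$ if there are $k+1$ of them and their sum is $\ell$. If there are none, the type is $(0,1)$. The type is invariant under positive scaling of $b$, and in all cases
\begin{equation}\label{eq:count}
B\le\|w\|_0=B+k+1-\ell\le B+r-1 .
\end{equation}

\section{The Shuffle Distribution}\label{sec:shuffle}

Let $A(k,\ell)$ be the number of permutations of $k$ letters with $\ell-1$ descents, and put $A(0,1)=1$. By a formula of Laplace (see \cite{Stanley}),
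\begin{equation}\label{eq:laplace}
\operatorname{vol}\Big\{d\in(0,1)^k:\ \ell-1<\sum_td_t<\ell\Big\}=\frac{A(k,\ell)}{k!}\qquad(k\ge1).
\end{equation}

Give the numbers $1,\dots,k$ independent uniform labels in $\{1,\dots,B\}$. List them by label, in increasing order within each label. Let $R_{B,k}$ be one plus the number of descents of the list. The list is the inverse of a riffle shuffle with $B$ packets, and $R_{B,k}$ counts the rising sequences of that shuffle. A given list with $\ell-1$ descents arises from $\binom{B+k-\ell}{k}$ labelings, so \cite{BayerDiaconis}
\[
\pi_{B,k}(\ell):=\PP(R_{B,k}=\ell)=\frac{A(k,\ell)}{B^k}\binom{B+k-\ell}{k}.
\]
The fact that these numbers sum to one is Worpitzky's identity. Put
\[
\mu(r,B)=r\sum_{j=1}^B(j/B)^{r-1},\qquad \Phi(r,B)=\frac{r}{1-e^{-r/B}} .
\]
The function $\Phi$ is $1$-Lipschitz in $r$, and $r\le\Phi(r,B)\le r+B$. We need the following elementary facts, of which the first is in \cite{BayerDiaconis}.

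\begin{lemma}\label{lem:shuffle}
We have $\E[B+k+1-R_{B,k}]=\mu(k+1,B)$ and, for $k\geq1$,
\[
\PP(|R_{B,k}-\E R_{B,k}|>t)\le2e^{-2t^2/k}.
\]
Moreover, $\mu(r,B)=\Phi(r,B)+o(n)$ uniformly in $B$ and in $1\le r\le n$.
\end{lemma}

\begin{proof}
We have
\[
(B-\ell)\binom{B+k-\ell}{k}=(k+1)\binom{B+k-\ell}{k+1}=(k+1)\sum_{j=1}^{B-1}\binom{j+k-\ell}{k}.
\]
Worpitzky's identity then gives $\E[B-R_{B,k}]=(k+1)\sum_{j=1}^{B-1}(j/B)^k$, which is the first claim.

Changing one label deletes an entry of the list and inserts it again. A deletion removes zero or one descent, and an insertion adds zero or one. The tail bound is therefore the bounded differences inequality \cite{McDiarmid}.

For $r\ge2$, the function $f(x)=(1-x)_+^{r-1}-e^{-rx}$ has integral zero on $[0,\infty)$. Hence $|\mu-\Phi|/r=|\sum_{j\ge0}f(j/B)|$ is at most the total variation of $f$. This is the $L^1$ distance between the probability densities $\frac{r-1}{r}(1-t/r)^{r-2}1_{t<r}$ and $e^{-t}$. It is at most $2$ and tends to zero by Scheff\'e's lemma. For $r=1$ we have $|\mu-\Phi|\le1$.
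\end{proof}

\section{Fixed Number of Examples}\label{sec:fixed}

In this section $n$, $B$ and $\cP$ are fixed and $m\to\infty$. We say that the features \emph{fill} a symmetric convex body $K$ at scale $a_m$ if the points $\pm z_j/a_m$, $j\le m$, lie in $(1+o(1))K$, and the number of them in any neighborhood of any boundary point of $K$ tends to infinity. For instance, any dense sequence of unit vectors fills $\mathbb B$, however unevenly it is spread.

If $a_m=1$ and $l$ is fixed, filling implies that
\begin{equation}\label{eq:order}
\text{the $l$th largest value of }|\langle\alpha,z_j\rangle|\ \longrightarrow\ h_K(\alpha)
\quad\text{uniformly in }|\alpha|=1 .
\end{equation}
Indeed, these functions converge pointwise and have a common Lipschitz constant.

Let $K$ be smooth and strictly convex. Let $s^*$ minimize $\|\cdot\|_K$ over $\cP$, and let $F^*$ be the face with $s^*\in\ri F^*$. The unit outer normal $\alpha^*$ of $K$ at $s^*/\|s^*\|_K$ lies in $\cN_{F^*}$. We call $(\cP,K)$ \emph{nondegenerate of rank $r$} if $\alpha^*\in\ri\cN_{F^*}$ and $\dim E_{F^*}=r$. This is the usual strict complementarity condition.

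\begin{theorem}\label{thm:fixed}
Let deterministic features fill a smooth strictly convex body $K$. Suppose that $(\cP,K)$ is nondegenerate of rank $r$ and that $\Pi_{F^*}Z$ is generic. Then there is $\delta>0$ with the following property. Replace $\cP$ by $\cP+e$, where the random vector $e$ has any fixed density supported in $\delta\mathbb B$. Then the solution of \eqref{eq:svm} is unique for large $m$, and
\begin{equation}\label{eq:law}
\|w\|_0\ \longrightarrow\ B+r-R_{B,r-1}\quad\text{in law}.
\end{equation}
In particular, $\E\|w\|_0\to\mu(r,B)$.
\end{theorem}

We first treat interpolation.

\begin{proposition}\label{prop:fixed}
Let $r\ge2$, and let the columns of generic matrices $U\in\R^{r\times m}$ fill a strictly convex body $K$. If $b$ has a fixed density, then the probability that $b$ has type $(r-1,\ell)$ tends to $\pi_{B,r-1}(\ell)$.
\end{proposition}

\begin{proof}
Take $a_m=1$ and put $k=r-1$. Consider a simplex $\sigma$ whose vertices $v_0,\dots,v_k$ are signed columns with distinct indices. Define $\alpha_\sigma$ by $\langle\alpha_\sigma,v_t\rangle=1$ for all $t$, and let $g=U^T\alpha_\sigma$. The \emph{level} of $\sigma$ is the number of indices with $|g_j|>1$.

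Fix a nonnegative continuous function $f$ on $\R^r\setminus\{0\}$ that is constant on rays. Let $\nu_h$ be the sum of $\int_{\conv(0,\sigma)}f$ over all simplices of level $h$.

Keep each index independently with probability $p\in(0,1)$, and form the convex hull of the retained points $\pm u_j$. A simplex of level $h$ is a facet of this hull with probability $p^r(1-p)^h$. The hull is uniformly bounded and converges to $K$ in probability. Therefore
\[
\sum_{h\ge0}(1-p)^h\nu_h\ \longrightarrow\ p^{-r}\int_Kf=\sum_{h\ge0}(1-p)^h\binom{h+k}{k}\int_Kf .
\]
These power series in $1-p$ have nonnegative coefficients, so they are locally uniformly bounded in the unit disc. By Vitali's theorem their coefficients converge:
\begin{equation}\label{eq:levels}
\nu_h\ \longrightarrow\ \binom{h+k}{k}\int_Kf .
\end{equation}

Now let $1\le\ell\le\min(B,k)$. To a simplex of level $h=B-\ell$ attach the set
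\[
\widehat\sigma=\Big\{\frac1B\Big(\sum_{j:\,|g_j|>1}g_ju_j+\sum_{t=0}^kd_tv_t\Big):\ 0<d_t<1,\ \sum_td_t=\ell\Big\}.
\]
By \eqref{eq:kkt}, $\widehat\sigma$ lies in the cone $G_\ell$ of vectors of type $(k,\ell)$. The cones over different sets $\widehat\sigma$ are disjoint, because the fractional indices and the signs of the unique solution determine $\sigma$.

The set $\widehat\sigma$ lies in a hyperplane parallel to $\sigma$ and at least as far from the origin. By \eqref{eq:laplace}, its $k$-volume is $A(k,\ell)B^{-k}$ times that of $\sigma$. So the volume of $\conv(0,\widehat\sigma)$ is at least $A(k,\ell)B^{-k}$ times that of $\conv(0,\sigma)$.

By \eqref{eq:order}, $h_K(\alpha_\sigma)\to1$ and $\max_j|g_j|\to1$, uniformly over the simplices of level $h$. By strict convexity and compactness, the caps $\{x\in(1+o(1))K:\langle\alpha_\sigma,x\rangle\ge1\}$ have diameter tending to zero uniformly. Such a cap contains $\sigma$, stays away from the origin, and is within $o(1)$ of every point of $\widehat\sigma$. Hence $\widehat\sigma\subset(1+o(1))K$, and $f$ varies by $o(1)$ on $\sigma\cup\widehat\sigma$. Summing over $\sigma$ and using \eqref{eq:levels}, for $f$ and for the constant $1$, we get
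\[
\liminf_m\int_{K\cap G_\ell}f\ \ge\ \frac{A(k,\ell)}{B^k}\binom{B-\ell+k}{k}\int_Kf=\pi_{B,k}(\ell)\int_Kf .
\]

The cones $G_\ell$ are disjoint and the numbers $\pi_{B,k}(\ell)$ sum to one. Thus each integral converges to its lower bound. Continuous functions are dense in $L^1$ of the sphere, and the direction of $b$ has a density. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Scaling $Z$ does not change the support, so take $a_m=1$. We claim that for $m$ large and $|e|$ small, every solution satisfies $Zw-e\in\ri F^*$.

Consider any sequence with $m\to\infty$ and $e\to0$, together with solutions $w$ and multipliers $\alpha$, rescaled to unit length. By \eqref{eq:order}, $K_Z/\sqrt B\to K$. Hence $s=Zw-e$ tends to $s^*$ by strict convexity, and $\alpha\to\alpha^*$ by smoothness. Constraints that are inactive at $s^*$ are eventually inactive at $s$, so $\alpha\in\cN_{F^*}$. By nondegeneracy, eventually $\alpha\in\ri\cN_{F^*}$. Then $\alpha$ is a strictly positive combination of all the normals active at $s^*$. Since $s$ minimizes $\langle\alpha,\cdot\rangle$ over $\cP$, all these constraints are active at $s$. This proves the claim.

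Therefore $w$ is the unique solution of \eqref{eq:interp} with $U=\Pi_{F^*}Z$ and $b=\Pi_{F^*}(s^*+e)$. The columns of $U$ fill $\Pi_{F^*}K$, which is strictly convex, and $b$ has a density. For $r\ge2$, apply Proposition~\ref{prop:fixed} and \eqref{eq:count}. For $r=1$, \eqref{eq:count} gives $\|w\|_0=B$.
\end{proof}

For elliptical features no perturbation is needed.

\begin{corollary}\label{cor:elliptical}
Let $n\ge2$ and $z_j=\Sigma^{1/2}\zeta_j$, where $\Sigma\succ0$ and the $\zeta_j$ are i.i.d., rotation invariant and almost surely nonzero. Suppose that $\zeta_1$ is bounded, or that
\[
\PP(|\zeta_1|>ct)/\PP(|\zeta_1|>t)\to0\quad(t\to\infty)\qquad\text{for every }c>1.
\]
If $(\cP,\Sigma^{1/2}\mathbb B)$ is nondegenerate of rank $r$, then \eqref{eq:law} holds for Problem~\eqref{eq:svm} itself.
\end{corollary}

\begin{proof}
Let $a_m$ be the essential supremum of $|\zeta_1|$ in the bounded case, and its $(1-1/m)$-quantile otherwise. For $c>1$ we have $m\PP(|\zeta_1|>ca_m)\to0$ and $m\PP(|\zeta_1|>a_m/c)\to\infty$. Hence every subsequence has a further subsequence along which the features fill $\Sigma^{1/2}\mathbb B$ almost surely. Affine hyperplanes have probability zero, so $U=\Pi_{F^*}Z$ is almost surely generic.

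By the claim in the preceding proof, with $e=0$, the solution is that of \eqref{eq:interp} with $b=b_{F^*}$, with probability tending to one. After a linear change of coordinates, the columns of $U$ are rotation invariant. So the law of the type is the same for every $b\ne0$. We may therefore replace $b_{F^*}$ by an independent Gaussian vector and apply Proposition~\ref{prop:fixed} conditionally on $U$. The case $r=1$ again follows from \eqref{eq:count}.
\end{proof}

\textbf{Remark 1:} Let $\xi=0$. Since $h_{K_Z}(\alpha)=\|w\|_{(B)}=O(1/a_m)$, the multiplier has size $O(a_m^{-2})$. The constraint normals are nonzero and nonnegative, so the multipliers of the individual constraints also sum to $O(a_m^{-2})$. The penalty $C\xi$ is exact once $C$ exceeds this sum. For unbounded features, such as Gaussian ones, Corollary~\ref{cor:elliptical} thus applies to the penalized problem of \cite{MaoTsang} with any fixed $C>0$.

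\textbf{Remark 2:} The features need not be pure noise. If $x_{ij}=y_i\beta_j+\text{noise}$, with independent centered Gaussian effects $\beta_j$ and standard Gaussian noise, then $\Sigma=I+\operatorname{Var}(\beta_1)\mathbf 1\mathbf 1^T$.

\section{Growing Number of Examples}\label{sec:growing}

Filling a ball in $\R^n$ takes exponentially many features, so Section~\ref{sec:fixed} says little when $n$ is large. The next theorem shows that the shuffle distribution still gives the correct count as soon as $m/B$ is large.

\begin{theorem}\label{thm:growing}
Let the $z_j$ be independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$. Suppose that $n\to\infty$, $m/B\to\infty$ and $m\ge B+n$. The matrix $\Sigma$ and the polyhedron $\cP$ are deterministic and may depend on $n$ arbitrarily. For every $\epsilon>0$ there is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$, every solution of \eqref{eq:svm} satisfies
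\[
\Big|\,\|w\|_0-\frac{r(w)}{1-e^{-r(w)/B}}\,\Big|\le\epsilon n .
\]
\end{theorem}

A plain union bound over the faces of $\cP$ is too weak, since for the $F_1$-score there are superexponentially many. We give each face a weight, namely the probability that the projection of a Gaussian vector onto $\cP$ lands on it. These weights sum to at most one. To produce them we must control the direction of the multiplier together with the type.

\subsection{Counting Types}

For fixed $U$, the multiplier $\alpha$ of \eqref{eq:interp} is unique for almost every $b$, because the optimal value is convex in $b$. Let $\vartheta\in[0,\pi/2)$ be the angle between $\alpha$ and $b$, and put
\[
\kappa=\frac{|w|}{|b|\cos\vartheta},\qquad \chi=\frac{\tan\vartheta}{\kappa}.
\]
Both are invariant under positive scaling of $b$. For a measurable function $\psi\ge0$, put
\[
[\psi]=\sup_{\kappa>0}\E\big[(1+|x|^2)\,\psi(\kappa,|x|)\big],\qquad x\sim N(0,I_{r-1}).
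\]
Let $\tau_M$ be the $M$th largest absolute value among $m$ independent standard normal variables.

\begin{proposition}\label{prop:gauss}
Let $U\in\R^{r\times m}$ be standard Gaussian, with $r\ge2$ and $m\ge B+r$. For every type $(k,\ell)$, with $M=B+k+1-\ell$,
\[
\E\int_{K_U}1_{\{b\text{ has type }(k,\ell)\}}\,\psi(\kappa,\chi)\,db
\le\omega_rB^{r/2}\,\pi_{B,k}(\ell)\binom{r-1}{k}[\psi]\ \E\frac{(1+\tau_M^2)^k}{\tau_M^{r-2}} .
\]
\end{proposition}

\begin{lemma}\label{lem:moment}
Let $n\to\infty$, $n=O(B)$ and $L=2\log(m/B)\to\infty$. Put $Y=\max(\tau_M^2/L,\,L/\tau_M^2)$. Uniformly in $B\le M\le B+n$, we have $Y\to1$ in probability and $\E Y^{2n}=e^{o(n)}$.
\end{lemma}

The proofs are in Appendices~\ref{app:gauss} and~\ref{app:moment}.

\subsection{Proof of Theorem~\ref{thm:growing}}

We use only that $\cP$ is a nonempty polyhedron that avoids $0$. After replacing it by $\Sigma^{-1/2}\cP$, we may assume $\Sigma=I$.

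Almost surely, for every face with $b_F\ne0$, the matrix $\Pi_FZ$ is generic and $b_F$ is not spanned by fewer than $\dim E_F$ of its columns. Hence $\|w\|_0$ and $\Phi(r(w),B)$ both lie in $[r(w),r(w)+B]$. This settles the case $B\le\epsilon n$, so assume $B>\epsilon n$. All error terms below are uniform over faces and types.

\emph{Step 1: the body $K_Z$ is nearly round.} Let $\rho=\E\sqrt{2\Omega^*(g)}$ for $g\sim N(0,I_m)$. By Lemma~\ref{lem:moment}, $\rho\ge\sqrt B\,\E\tau_B\ge(1-o(1))\sqrt{BL}$. Hence $\eta=2\sqrt n/\rho\to0$.

Gordon's theorem \cite{Gordon} states that, for a norm $N\le|\cdot|$ on $\R^m$, the expected minimum and the expected maximum of $N(Z^T\alpha)$ over $|\alpha|=1$ are within $\sqrt n$ of $\E N(g)$. Both extrema are $1$-Lipschitz functions of $Z$. Take $N=\sqrt{2\Omega^*}$. By Gaussian concentration, the event
\[
\mathcal G:\qquad(1-\eta)\rho\,\mathbb B\subset K_Z\subset(1+\eta)\rho\,\mathbb B
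\]
has probability at least $1-2e^{-n/2}$.

Let $s^*$ be the point of $\cP$ nearest to $0$. On $\mathcal G$, every solution has $\|w\|_{(B)}=(1+o(1))|s^*|/\rho$. Spreading $d$ evenly over the support and using \eqref{eq:count} gives $|w|\le\|w\|_{(B)}\le\sqrt n\,|w|$.

\emph{Step 2: one face.} Fix a face $F$ with $b_F\ne0$ and $r=\dim E_F\ge2$. Solve \eqref{eq:interp} with $U=\Pi_FZ$ and $b=b_F$. By rotation invariance the multiplier $\alpha$ is almost surely unique. Put $\gamma=\kappa|b_F|$, so that $|w|=\gamma\cos\vartheta$.

Call $F$ \emph{optimal} if some solution of \eqref{eq:svm} has its margin vector in $\ri F$. This requires $Zw\in\ri F$ and $\alpha\in\cN_F$. On $\mathcal G$, the body $K_U=\Pi_FK_Z$ lies between balls of the same two radii. So on $\mathcal G$, for large $n$, optimality also requires
\begin{equation}\label{eq:range}
\cos\vartheta\ge\frac{1-\eta}{1+\eta},\qquad
\kappa\le\frac2\rho,\qquad
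\gamma\in J=\Big[\frac{|s^*|}{2\rho\sqrt n},\frac{2|s^*|}{\rho}\Big].
\end{equation}

Let $G_1$ and $G_2$ be independent standard Gaussian vectors in $E_F^\perp$ and $E_F$. Define
\[
p_F(t)=\PP(b_F+tG_1\in\ri F),\qquad q_F(t)=\PP(b_F+tG_2\in\cN_F).
\]
The Euclidean projection of $t(G_1-G_2)$ onto $\cP$ lies in $\ri F$ exactly when both events occur. The vector $G_1-G_2$ is standard Gaussian in $\R^n$ for every $F$, so
\begin{equation}\label{eq:angles}
\sum_Fp_F(t)q_F(t)\le1\qquad(t>0).
\end{equation}

Given $U$, the event $Zw\in\ri F$ has probability $p_F(\gamma\cos\vartheta)$, since $Z-\Pi_FZ$ is independent of $U$. Moreover, $\alpha$ is a positive multiple of $b_F+\gamma\chi\Theta$ for a unit vector $\Theta\in E_F\cap b_F^\perp$. The law of $U$ is invariant under the orthogonal maps of $E_F$ that fix $b_F$. Hence $\Theta$ is uniform, and it is independent of the tuple formed by the type, $\kappa$, $\chi$ and the event $\mathcal G'=\{K_U\supset(1-\eta)\rho\,\mathbb B\cap E_F\}$. Thus
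\[
\PP(\mathcal G,\ F\text{ optimal, type }(k,\ell))\le\E\big[1_{\mathcal G'}1_{\{\text{type }(k,\ell)\}}\psi_F(\kappa,\chi)\big],
\]
where
\[
\psi_F(\kappa,\chi)=1_{\{\eqref{eq:range}\text{ holds}\}}\ p_F(\gamma\cos\vartheta)\ \PP_\Theta(b_F+\gamma\chi\Theta\in\cN_F).
\]

Keep the function $\psi_F$ fixed. By rotation invariance and scaling, the last expectation is unchanged if the type, $\kappa$ and $\chi$ are computed at any other $b\ne0$. Average over $b$ in the ball of radius $(1-\eta)\rho$, which lies in $K_U$ on $\mathcal G'$, and apply Proposition~\ref{prop:gauss}. Since
\[
(1+\tau_M^2)^k\tau_M^{2-r}\le(1+L)^kL^{1-r/2}Y^{2n},
\]
Lemma~\ref{lem:moment} and the lower bound on $\rho$ give
\begin{equation}\label{eq:face}
\PP(\mathcal G,\ F\text{ optimal, type }(k,\ell))\le e^{o(n)}\,\pi_{B,k}(\ell)\binom{r-1}{k}L^{-(r-1-k)}\,[\psi_F].
\end{equation}

\emph{Step 3: summing over faces.} Choose a set $\Gamma$ of $O(n\log n)$ numbers such that every $\gamma\in J$ has some $t\in\Gamma$ with $1+1/n\le t/\gamma\le1+2/n$. Let $\varphi_c$ be the density of $N(0,c^2I)$ in a dimension at most $n$. Then
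\[
\varphi_1\le c^n\varphi_c\quad(c\ge1),\qquad
(1+|x|^2)\varphi_1(x)\le O(n)\,c^n\varphi_c(x)\quad(c\ge1+1/n).
\]
Under \eqref{eq:range}, the first inequality gives $p_F(\gamma\cos\vartheta)\le e^{o(n)}p_F(t)$.

Next write $G_2=g\,b_F/|b_F|+x$ with $x\perp b_F$, and restrict to $g\in[-1,0]$. This event has probability more than $1/3$. Note that $t/|b_F|=O(\kappa)=o(1)$. Since $\cN_F$ is a cone, $b_F+tG_2\in\cN_F$ is equivalent to $b_F+c\gamma x\in\cN_F$, where
\[
c=\frac{t/\gamma}{1+tg/|b_F|}\in[1+1/n,\ 1+o(1)].
\]
The second density inequality now gives
\[
\E\big[(1+|x|^2)1_{\{b_F+\gamma x\in\cN_F\}}\big]\le e^{o(n)}q_F(t).
\]
Since $|x|\Theta$ has the law of $x$, we obtain $[\psi_F]\le e^{o(n)}\sum_{t\in\Gamma}p_F(t)q_F(t)$. By \eqref{eq:angles},
\begin{equation}\label{eq:total}
\sum_F[\psi_F]\le e^{o(n)} .
\end{equation}

\emph{Step 4: summing over types.} We sum \eqref{eq:face} using \eqref{eq:total}. The types with $r-1-k>\epsilon n/3$ contribute at most $e^{o(n)}2^nL^{-\epsilon n/3}$. By Lemma~\ref{lem:shuffle}, the types with $|\ell-\E R_{B,k}|>\epsilon n/3$ contribute at most
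\[
e^{o(n)}(1+1/L)^n\,2e^{-2\epsilon^2n/9}.
\]
Both bounds are exponentially small.

For every other type, \eqref{eq:count} and Lemma~\ref{lem:shuffle} put $\|w\|_0$ within $\epsilon n/3+o(n)$ of $\Phi(k+1,B)$, which is within $\epsilon n/3$ of $\Phi(r,B)$. Finally, $r=1$ gives $\|w\|_0=B=\Phi(1,B)+O(1)$. \qed

\section{Specific Performance Measures}\label{sec:measures}

Let $\xi=0$ and $K=\mathbb B$, and let there be $n_+\geq1$ positive and $n_-\geq1$ negative examples. We rescale $\cP$ freely, since this does not change the support. In each case below, the stated point $s^*\in\cP$ is a strictly positive combination of the listed normals that are active at it. This shows that $s^*$ is the point nearest to $0$ and that $(\cP,\mathbb B)$ is nondegenerate.

\textbf{Error rate:} Here $\cP=\{s:s_i\ge1\text{ for all }i\}$ and $s^*=\mathbf 1$. So $r=n$.

\textbf{PRBEP:} Admissible labelings have equally many false positives and false negatives, and the loss is proportional to their number. So $\cP$ is given by $s_i+s_{i'}\ge1$ for $i$ positive and $i'$ negative. The point $s^*$ equals $n_-/n$ on the positives and $n_+/n$ on the negatives. All pairs are active, and $r=n-1$.

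\textbf{$F_1$-score:} With $c$ false negatives and $c'$ false positives,
\[
1-F_1=\frac{c+c'}{2n_+-c+c'}.
\]
One more false positive increases this by at most
\[
\frac{2(n_+-c)}{(2n_+-c)(2n_+-c+1)}\le\frac1{2n_++1},
\]
and the right side is the loss of a single false positive. Therefore $\cP$ is given by
\begin{equation}\label{eq:f1}
s_i\ge\frac1{2n_++1}\ \ (i\text{ negative}),\qquad
\sum_{i\in I}s_i\ge\frac{\#I}{2n_+-\#I}\ \ (I\text{ a set of positives}).
\end{equation}
The point $s^*$ equals $1/n_+$ on the positives and $1/(2n_++1)$ on the negatives. The active constraints are those of the single negatives and that of the set of all positives. So $r=n_-+1$.

These ranks remain correct to first order when $n$ grows.

\begin{corollary}\label{cor:measures}
Let the $x_{ij}$ be independent standard normal variables, with fixed labels and $\xi=0$. Suppose that $n\to\infty$, $n=O(B)$, $m/B\to\infty$, and that $n_+/n$ and $n_-/n$ are bounded below by a positive constant. Then, in probability,
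\[
\|w\|_0=
\begin{cases}
n/(1-e^{-n/B})+o(n)&\text{for the error rate and for PRBEP,}\\
n_-/(1-e^{-n_-/B})+o(n)&\text{for the $F_1$-score.}
\end{cases}
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:growing}, it suffices to find $r(w)$ up to $o(n)$ on the event $\mathcal G$. Put $s=Zw$ and $\lambda=(1-\eta)/(1+\eta)$. Optimality gives $|s|\le|s^*|/\lambda$. Since $\langle s-s^*,s^*\rangle\ge0$, it follows that $|s-s^*|=o(|s^*|)$.

Scale the multiplier so that $|\alpha|=|s^*|$. Then
\[
\langle\alpha,s^*\rangle\ge\langle\alpha,s\rangle=h_{K_Z}(\alpha)\|s\|_{K_Z}\ge\lambda|s^*|^2,
\]
so $|\alpha-s^*|=o(|s^*|)$. Every coordinate of $s^*$ is of order $|s^*|/\sqrt n$. Hence $\alpha_i>0$ for all but $o(n)$ examples, and each such example occurs in an active constraint of the descriptions above.

For the error rate this gives $r(w)=n-o(n)$. For PRBEP, the active pairs form a complete bipartite graph on the examples of least margin in each class. The rank is its number of vertices minus one, which is again $n-o(n)$.

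For the $F_1$-score, the negatives contribute $n_--o(n)$ to the rank. If a set $I$ of $c$ positives is active in \eqref{eq:f1}, then
\[
\frac{c(n_+-c)}{n_+(2n_+-c)}=\sum_{i\in I}(s_i^*-s_i)\le\sqrt n\,|s-s^*|=o(1).
\]
So only $o(n)$ sizes $c$ can occur. Two distinct active sets cannot have the same size: as $c/(2n_+-c)$ is strictly convex, their union or their intersection would violate \eqref{eq:f1}. The positives therefore contribute $o(n)$ to the rank.
\end{proof}

\section{Relations to Existing Results}\label{sec:relations}

\subsection{Connections to $l_0$ and $l_1$ SVM}

Sections 6.3 and 6.4 of \cite{MaoTsang} identify the solution of the convex problem with that of the problem constrained by $\|w\|_0\le B$. For $r\ge2$ we have $R_{B,r-1}\le r-1$. So in the setting of Section~\ref{sec:fixed}, this identification fails with probability tending to one. For $B=1$ the regularizer is half the squared $l_1$-norm and $R_{1,r-1}=1$, which gives the familiar count of $r$ features.

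\subsection{Connection to Shapley--Folkman Bounds}

Inequality \eqref{eq:count} is a bound of the kind proved in \cite{Askari}, and the hypersimplices behind the notion of type appear in \cite{Chancelier}. Our results locate the solution within the range that these works allow. Under \eqref{eq:law}, the upper end $B+r-1$ has limiting probability $\binom{B+r-2}{r-1}B^{1-r}$. This tends to $1/(r-1)!$ as $B$ grows.

\subsection{Connections to Discrete and Stochastic Geometry}

The thinning argument in Proposition~\ref{prop:fixed} is the technique of Clarkson and Shor \cite{ClarksonShor}, and the multiplicity $\binom{h+k}{k}$ goes back to Clarkson \cite{Clarkson}. The closest work is that of Edelsbrunner, Garber and Saghafian \cite{EGS}. They show that the simplices whose circumspheres enclose $h$ points cover space with this multiplicity, and they combine this with Worpitzky's identity to recover \eqref{eq:laplace}. Proposition~\ref{prop:fixed} uses the same accounting of volumes. Here $K_U$ is in general not a polytope, and the identity serves to show that the curved part of its boundary is negligible.

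Proposition~\ref{prop:gauss} follows the classical reduction of Gaussian facet counts to a one-dimensional integral; see \cite{Leroux} for facets of higher level. Gaussian polytopes are used to analyze $l_1$ minimization in \cite{DonohoTanner,KurPathak}, and \eqref{eq:angles} is an angle-sum relation in the style of \cite{McMullen}. Theorem~\ref{thm:growing} needs two further ingredients: a bound for the curved pieces, and joint control of the type and the multiplier. The second is what allows an arbitrary loss.

\section{Conclusion}

In the high-dimensional models studied here, a budget of $B$ selects about $r/(1-e^{-r/B})$ features, where $r$ is the rank of the active margin constraints. For a fixed sample size the whole limit law is that of a riffle shuffle. The performance measure enters only through $r$.

The results are asymptotic and concern exact solutions, so they do not describe a cutting plane method that is stopped early. We have not treated heavy-tailed features. For growing $n$, the fluctuations of the count and the version with prescribed $C$ in place of prescribed $\xi$ remain open.

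\appendix

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

Put $h=B-\ell$ and $q=r-k$, so that $M=h+k+1$.

\emph{Cells.} Choose a set $H$ of $h$ indices, and $k+1$ further columns with signs, denoted $v_0,\dots,v_k$. The number of choices is
\begin{equation}\label{eq:cells}
\frac{2^{k+1}\,m!}{(k+1)!\,h!\,(m-M)!}.
\end{equation}
Let $W$ be the span of the differences $v_t-v_0$, and let $D$ be the $k$-volume of the parallelotope that they generate. For $\alpha\in W^\perp$ put
\[
g_j=\langle\alpha,u_j\rangle,\qquad \tau=\langle\alpha,v_0\rangle,\qquad S=\sum_{j\in H}g_j^2+\ell\tau^2 .
\]
Let $\mathcal E$ be the condition that $\tau>0$, that $|g_j|\ge\tau$ on $H$, and that $|g_j|\le\tau$ on the $m-M$ unchosen indices. Let $(d_1,\dots,d_k)$ range over the set $\mathcal H$ in \eqref{eq:laplace}, and put $d_0=\ell-\sum_{t\ge1}d_t$. For $k=0$, take $D=1$ and let $\mathcal H$ be a point of mass one.

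By \eqref{eq:kkt}, every $b\in K_U$ of type $(k,\ell)$ can be written, for some choice, as
\[
b=\sum_{j\in H}g_ju_j+\tau\sum_td_tv_t,
\]
where $\alpha$ is its multiplier, $\mathcal E$ holds and $S\le1$. For $k=0$, the vector $v_0$ is a selected column with the smallest $|g_j|$.

Let a tilde denote projection onto $W^\perp$. Then $\tilde b=Q\alpha$, where
\[
Q=\sum_{j\in H}\tilde u_j\tilde u_j^T+\ell\,\tilde v_0\tilde v_0^T .
\]
So the map $(\alpha,d)\mapsto b$ has a block triangular derivative, with Jacobian $\tau^kD\det Q$. Use polar coordinates for $\alpha$ and integrate out the radius. The contribution of one choice is at most
\begin{equation}\label{eq:cell}
\frac{q\omega_q}{r}\int_{\mathcal H}\E\big[D\det Q\ \tau^kS^{-r/2}\,1_{\mathcal E}\,\psi(\kappa,\chi)\big]\,\mathrm d d,
\end{equation}
where now $\alpha$ is a uniform unit vector of $W^\perp$.

\emph{Fixing the multiplier.} By rotation invariance we may condition on $\alpha$ being the first coordinate vector. The mean of the $v_t$ and all the other columns are independent of $\alpha$ and the differences, so they keep their law. The differences now lie in $\R^{r-1}$. Their law is invariant under $O(r-1)$, and their Gram matrix is Wishart with $r$ degrees of freedom. The ratio of the Wishart densities with $r$ and $r-1$ degrees of freedom is proportional to $D$. Hence $\E[\,\cdot\,]=\E'[D\,\cdot\,]/\E'D$, where under $\E'$ the following are independent:
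\begin{itemize}
\item the common first coordinate $\tau\sim N(0,1/(k+1))$ of the $v_t$;
\item the standard normal first coordinates $g_j$ of the other columns;
\item the standard Gaussian $(r-1)\times M$ matrix $\Xi$ of the remaining coordinates of the chosen columns.
\end{itemize}
The variable $D/\sqrt{k+1}$ is originally a product of independent chi variables with $r,\dots,q+1$ degrees of freedom. Therefore
\begin{equation}\label{eq:ED}
\frac{\E'D^2}{\E'D}=\E D=\sqrt{k+1}\ 2^{k/2}\,\frac{\Gamma((r+1)/2)}{\Gamma((q+1)/2)} .
\end{equation}

\emph{Integrating over $\Xi$.} Fix $d$ and all first coordinates. Let $c\in\R^M$ list the coefficients $g_j$, $j\in H$, and $\tau d_t$, $0\le t\le k$. Then $|c|=|w|$ and $b=(S,\Xi c)$. So $\kappa=|c|/S$ is fixed, and $\chi=|x|$ for the standard Gaussian vector $x=\Xi c/|c|$.

By the Cauchy--Binet formula, $D^2\det Q$ is a sum of squares of $r\times r$ determinants. The columns of each are the $k$ differences together with $q$ of the vectors $u_j$, $j\in H$, and $\sqrt\ell\,v_0$. Write $\Xi=xc^T/|c|+\Xi'$, where $\Xi'$ is independent of $x$. The vector $x$ enters each of these matrices through a term of rank one, so each determinant is affine in $x$.

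Thus $\E'[D^2\det Q\mid x]$ is a nonnegative polynomial in $x$ of degree at most two. It is invariant under $O(r-1)$, so it equals $a_0+a_1|x|^2$ with $a_0,a_1\ge0$. This is at most $1+|x|^2$ times its mean. Hence, with the first coordinates still fixed,
\[
\E'[D^2\det Q\ \psi(\kappa,\chi)]\le[\psi]\ \E'[D^2\det Q].
\]

Now condition also on the differences, and take an orthonormal basis of $W^\perp$ that starts with $\alpha$. Then $Q$ is the Gram matrix of the rows of the matrix with columns $\tilde u_j$, $j\in H$, and $\sqrt\ell\,\tilde v_0$. The first row has squared length $S$. Since $\tilde v_0$ is the projection of the mean of the $v_t$, the other $q-1$ rows are independent, with expected squared length $h+\ell/(k+1)\le B$. Hadamard's inequality gives
\[
\E'[D^2\det Q]\le S\,B^{q-1}\,\E'D^2 .
\]

\emph{Integrating over the first coordinates.} On $\mathcal E$ we have $S\ge B\tau^2$, so $S^{1-r/2}\le(B\tau^2)^{1-r/2}$. Let $\varphi$ be the standard normal density and $T(\tau)=2\int_\tau^\infty\varphi$. The density of $\tau$ is $\sqrt{k+1}\,(2\pi)^{k/2}\varphi^{k+1}$. Given $\tau>0$, the event $\mathcal E$ has probability $T^h(1-T)^{m-M}$. By \eqref{eq:ED} and the duplication formula for the gamma function,
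\[
\frac{q\omega_q}{r\,k!}\ \E D\ \sqrt{k+1}\,(2\pi)^{k/2}=\omega_r(k+1)\binom{r-1}{k}.
\]
Multiply \eqref{eq:cell} by \eqref{eq:cells} and use \eqref{eq:laplace}. The total is at most
\begin{multline*}
[\psi]\,\omega_rB^{r/2-k}A(k,\ell)\binom{r-1}{k}\frac{m!}{k!\,h!\,(m-M)!}\\
\times\int_0^\infty\Big(\frac{2\tau\varphi}{T}\Big)^k\tau^{2-r}\,T^{M-1}(1-T)^{m-M}\,2\varphi\,d\tau .
\end{multline*}
The density of $\tau_M$ is $\frac{m!}{(h+k)!\,(m-M)!}T^{M-1}(1-T)^{m-M}2\varphi$. The Mills ratio inequality gives $2\tau\varphi/T\le1+\tau^2$. Since $A(k,\ell)\binom{h+k}{k}B^{-k}=\pi_{B,k}(\ell)$, the proposition follows. \qed

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

Fix $\delta\in(0,1)$ and put $X=\tau_M^2/L$. Note that $M=O(B)$ and $n=o(m)$. We have $T(t)\le e^{-t^2/2}$ and $\binom mB\le e^{B+BL/2}$. So for $x\ge1+\delta$ and large $L$,
\[
\PP(X>x)\le\binom mB e^{-xBL/2}\le e^{-(x-1)BL/4}.
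\]
Since $x^{2n}\le e^{2n(x-1)}$ and $n=o(BL)$, this gives $\E[X^{2n};X>1+\delta]\to0$.

The number of the $m$ variables whose square exceeds $(1-\delta)L$ is binomial with mean $Be^{(\delta/2-o(1))L}$. By the Chernoff bound, $\PP(X\le1-\delta)\le e^{-BL}$ for large $L$.

For $t\le1/4$, the event $\tau_M<t$ forces at least $m/2$ of the variables into $(-t,t)$. So it has probability at most $2^mt^{m/2}=(4t)^{m/2}$. Hence $\E\tau_M^{-8n}\le2\cdot4^{8n}$ once $8n\le m/4$. By the Cauchy--Schwarz inequality,
\[
\E[X^{-2n};X\le1-\delta]\le\sqrt2\,(16L)^{2n}e^{-BL/2}\to0 .
\]
Thus $Y\to1$ in probability and $\E Y^{2n}\le(1-\delta)^{-2n}+o(1)$. Since $\delta$ is arbitrary, the lemma follows. \qed

\end{document}
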